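# The Exact Noise–Outlier Threshold for a Benign Landscape in Robust M-Estimation of Location

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper determines how much worst-case noise and how many outliers a non-convex M-estimator of location can absorb before its solution stops being unique. A fraction $\delta<1/2$ of the samples is arbitrary, and the rest lie within distance $\kappa$ of the ground truth. We give an explicit one-dimensional formula for a threshold $\kappa^\star(\delta)>0$. Below it, the global minimizer is unique, it is the only stationary point in a ball of optimal radius, and gradient descent reaches it linearly from any inlier. Above it, some data set has two global minimizers. The threshold is exact in every dimension for a class of losses containing the Welsch and Tukey functions. It is exact on the line for a larger class that also contains the Cauchy and Geman-McClure functions. For these two losses in higher dimension, we determine the threshold exactly when $\delta=0$ and up to a dimension-free factor otherwise.**

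***Index Terms*—Robust location estimation, redescending M-estimator, landscape analysis, adversarial outliers, sharp threshold.**

## I. Introduction

Estimating the center of a data set is a basic step in statistics, signal processing and learning. A single bad measurement can ruin the sample mean, so one often uses an M-estimator, which minimizes a slowly growing function of the residuals [1], [2]. Redescending choices, such as the Cauchy, Geman-McClure, Welsch and Tukey [3] functions, give remote samples almost no influence. The price is a non-convex objective whose global minimizer need not be unique [4], [5].

One line of work assumes that every sample lies within distance $\kappa$ of the ground truth. For a loss $\ell$ of the squared residual with $\ell'\ge L$ and $|\ell''|\le U$, Yang, Zhao and Sun [6] prove uniqueness when $\kappa<\frac16\sqrt{L/(2U)}$. Related results exist for mixtures and for the mean shift algorithm. Let $\tau$ be the residual at which the influence of a sample peaks. For the Welsch function, which corresponds to a Gaussian kernel, $\kappa<\tau$ is known to suffice [7], [8]. For completely monotone kernels, [9] shows that stationary points are non-degenerate when $\kappa<\tau/2$. Unimodality criteria on the line appear in [10], [11]. These results do not allow arbitrary outliers.

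A second line of work assumes stochastic noise. Building on [12], the authors of [13] obtain a unique stationary point for robust regression under sufficiently small contamination. For univariate S-estimators of location, [14] gives sufficient conditions for uniqueness. With the Tukey function and normal noise, they cover between 11% and 25% contamination, depending on the tuning. Neither paper identifies the point at which uniqueness is lost.

In this paper, we find that point for worst-case noise together with any fraction $\delta<1/2$ of arbitrary outliers. The key observation is that slope and curvature are coupled: at a stationary point, the outliers must balance the pull of the inliers, and this restricts the curvature they can contribute. A one-parameter family of test functions captures the restriction without loss. For the Welsch function, the condition of [6] allows no outliers and at most $\kappa=\tau/6$. Our threshold allows about 20% outliers at $\kappa=0.9\tau$ and about 44% at $\kappa=0.5\tau$, in every dimension.

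All proofs are in the supplementary materials that follow the references.

## II. Problem Formulation

We observe $\boldsymbol x_i=\boldsymbol\mu^\star+\boldsymbol\varepsilon_i\in\mathbb R^p$ for $i=1,\dots,n$, and we solve

$$\min_{\boldsymbol\mu\in\mathbb R^p}\ \mathcal L(\boldsymbol\mu)=\frac1n\sum_{i=1}^n\ell\left(\|\boldsymbol\mu-\boldsymbol x_i\|^2\right).\tag{1}$$

The loss $\ell$ is always continuous and non-decreasing. Projection onto the convex hull of the samples then does not increase $\mathcal L$, so this hull contains a global minimizer. Define

$$\rho(t)=\ell(t^2),\qquad \psi=\rho',\qquad w=2\ell',\qquad g(r)=-\frac{2r\ell''(r)}{\ell'(r)}.$$

Thus $\psi(t)=tw(t^2)$ is odd, and $\psi'(t)=w(t^2)(1-g(t^2))$ wherever $w(t^2)>0$.

Table I: Redescending losses ($\phi>0$ is a hyper-parameter).

| | $\ell(r)$ | $g(r)$ | $\tau$ |
|---|---|---|---|
| Cauchy | $\phi\ln(1+r/\phi)$ | $2r/(\phi+r)$ | $\sqrt\phi$ |
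| Geman-McClure | $r/(\phi+r)$ | $4r/(\phi+r)$ | $\sqrt{\phi/3}$ |
| Welsch | $\frac\phi2(1-e^{-r/\phi})$ | $2r/\phi$ | $\sqrt{\phi/2}$ |
| Tukey | $1-(1-r/\phi)_+^3$ | $4r/(\phi-r)$ | $\sqrt{\phi/5}$ |

**Assumption 1** (Redescending Loss). *The loss $\ell$ is non-decreasing, concave and $C^2$ on $[0,\infty)$. There are $0<\tau<\bar\tau\le\infty$ such that:*

*(a) $\psi'>0$ on $[0,\tau)$, $\psi'<0$ on $(\tau,\bar\tau)$, $\psi=0$ on $[\bar\tau,\infty)$, and $\psi,\psi'$ tend to zero at infinity;*

*(b) $N=-\psi''/\psi'$ exists and is continuous and strictly increasing on $(-\tau,\tau)$;*

*(c) if $0<t<\tau<t'$ and $\psi(t)=\psi(t')$, then $-\psi'(t')\le\psi'(t)$.*

*Remark 2.* Condition (c) says that $\psi$ falls no faster than it rises. All four losses in Table I satisfy Assumption 1 (Proposition 9). The function $g$ is convex for the Welsch and Tukey losses, and concave for the Cauchy, Geman-McClure and Welsch losses.

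## III. Geometric Analysis

We use the following noise model. The case $\delta=0$ is the model of [6].

**Assumption 3** (Worst-case Noise with Outliers). *At least $(1-\delta)n$ indices, called inliers, satisfy $\|\boldsymbol\varepsilon_i\|\le\kappa$. The remaining samples are arbitrary.*

Write $\mathcal B(\boldsymbol a,R)$ for the closed ball with center $\boldsymbol a$ and radius $R$. We begin with the outlier-free case, which does not need Assumption 1.

**Proposition 4** (Uniqueness without Outliers). *Let $\ell$ be $C^2$ with $\ell'>0$, and let Assumption 3 hold with $\delta=0$. Suppose that $g(r)\le A+Br$ on $[0,4\kappa^2]$, where $A,B\ge0$ and $A+B\kappa^2<1$. Then $\mathcal L$ has exactly one stationary point in $\mathbb R^p$, which is its global minimizer.*

If $\ell'\ge L$ and $|\ell''|\le U$ on $[0,4\kappa^2]$, we may take $A=0$ and $B=2U/L$. The condition becomes $\kappa<\sqrt{L/(2U)}$, which removes the factor $1/6$ from [6, Corollary 7].

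For the first three losses in Table I, the tangent to $g$ at $\kappa^2$ gives the condition $\kappa<\tau$. This is sharp. If $\kappa>\tau$, the two samples $\boldsymbol\mu^\star\pm\kappa\boldsymbol u$, with $\|\boldsymbol u\|=1$, give a symmetric objective with negative curvature at its center, and hence two global minimizers. By comparison, since $L\le\ell'(0)$ and $U\ge|\ell''(0)|$, the bound of [6] is at most $\tau/(6\sqrt2)$, $\tau/(4\sqrt3)$ and $\tau/6$ for these three losses.

We now turn to the main results. Fix $0<\delta<1/2$ and put $\theta=\delta/(1-\delta)\in(0,1)$. Define the test functions

$$f_s(t)=\begin{cases}(1-s)\psi'(t)+s\psi(t),&0\le s\le1,\\[2pt] \dfrac{\rho(t)-\rho(t-h)}{h},&s=1+h>1,\end{cases}\qquad m_s=-\inf_{t\in\mathbb R}f_s(t).$$

Let $(a_s,b_s)$ be the leftmost connected component of $\{t:f_s(t)>\theta m_s\}$. The threshold is

$$\boxed{\ \kappa^\star(\delta)=\frac12\inf_{s\ge0}\,(b_s-a_s).\ }\tag{2}$$

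Lemma 11 shows that (2) is well defined and positive. We write $\tau_-=a_1$ and $\tau_+=b_1$. These are the two solutions of $\psi(t)=\theta\psi(\tau)$, so $0<\tau_-<\tau<\tau_+$. Note that $\kappa<\kappa^\star(\delta)$ implies $\kappa+\tau_-<\tau_+-\kappa$.

**Theorem 5** (Benign Landscape below the Threshold). *Suppose Assumptions 1 and 3 hold with $\kappa<\kappa^\star(\delta)$. Suppose also that $p=1$ or that $g$ is convex on $[0,\bar\tau^2)$. Then:*

*(i) $\mathcal L$ has a unique global minimizer $\hat{\boldsymbol\mu}$, and $\|\hat{\boldsymbol\mu}-\boldsymbol\mu^\star\|\le\kappa+\tau_-$.*

*(ii) No other stationary point satisfies $\|\boldsymbol\mu-\boldsymbol\mu^\star\|<\tau_+-\kappa$.*

*(iii) For each $R\in(\kappa+\tau_-,\tau_+-\kappa)$ there is $\gamma>0$, depending only on $\ell,\kappa,\delta,R$, such that every $\boldsymbol\mu\in\mathcal B(\boldsymbol\mu^\star,R)$ satisfies*

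$$\nabla^2\mathcal L(\boldsymbol\mu)\succeq\gamma\boldsymbol I\qquad\text{or}\qquad\langle\nabla\mathcal L(\boldsymbol\mu),\boldsymbol\mu-\boldsymbol\mu^\star\rangle\ge\gamma\|\boldsymbol\mu-\boldsymbol\mu^\star\|>0.$$

*(iv) Let $M=\sup|\psi'|$, $G=\psi(\tau)$ and $0<\eta\le\min\{1/(2M),2R\gamma/G^2\}$. From any $\boldsymbol\mu_0\in\mathcal B(\boldsymbol\mu^\star,R)$, gradient descent with step size $\eta$ satisfies*

$$\|\boldsymbol\mu_k-\hat{\boldsymbol\mu}\|\le\tfrac12(1-\eta\gamma)^{k-k_0}\quad\text{for }k\ge k_0=\frac{16RG}{\eta\gamma^2}.\tag{3}$$

Part (iii) carries the two-region picture of [6] over to contaminated data. Each point of the ball has either a positive definite Hessian or one-point strong convexity with respect to $\boldsymbol\mu^\star$.

Both radii in Theorem 5 are optimal. Let $\delta n$ be an integer and $\|\boldsymbol u\|=1$. Placing the inliers at $\boldsymbol\mu^\star+\kappa\boldsymbol u$ and the outliers at $\boldsymbol\mu^\star+(\kappa+\tau_-+\tau)\boldsymbol u$ gives equality in (i). Placing them at $\boldsymbol\mu^\star-\kappa\boldsymbol u$ and $\boldsymbol\mu^\star+(\tau_+-\kappa+\tau)\boldsymbol u$ creates a second stationary point at distance exactly $\tau_+-\kappa$.

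Parts of the family $f_s$ have appeared before. The member $s=1$ expresses the classical maximum-bias argument [1], [2]. The two conditions in [14, (15)–(16)] are analogues of $s\to\infty$ and $s=0$. The next theorem shows that the full family gives a necessary condition.

**Theorem 6** (Non-uniqueness above the Threshold). *Suppose Assumption 1 holds and $\kappa>\kappa^\star(\delta)$. For every $p\ge1$ and all sufficiently large $n$, there is a data set satisfying Assumption 3 for which $\mathcal L$ has at least two global minimizers.*

Above the threshold, then, the estimator itself can be ill defined. The two theorems together give the following characterization.

**Corollary 7** (Exact Unique Minimum Condition). *Suppose Assumption 1 holds, and $p=1$ or $g$ is convex on $[0,\bar\tau^2)$. For every $0<\delta<1/2$, the supremum of the noise levels $\kappa$ for which Assumption 3 guarantees a unique global minimizer, for all $n$, equals $\kappa^\star(\delta)$.*

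In particular, this supremum does not depend on the dimension when $g$ is convex. We make no claim at $\kappa=\kappa^\star(\delta)$ itself. The range of $\delta$ cannot be enlarged, since the two-sample example after Proposition 4 is also a data set with zero noise and $\delta=1/2$.

The Cauchy and Geman-McClure losses have non-convex $g$. When $p\ge2$ we do not prove that (2) is exact for them, but it is correct up to a dimension-free factor.

**Theorem 8** (Order of the Threshold). *Let $\ell$ be the Cauchy, Geman-McClure or Welsch loss. There are $C_1,C_2>0$, depending only on $\ell$, such that for all $0<\delta<1/2$ and $p\ge1$:*

*(i) If Assumption 3 holds with $\kappa\le C_1\sqrt{1-2\delta}$, then $\mathcal L$ has a unique global minimizer. It is the only stationary point in $\mathcal B(\boldsymbol\mu^\star,\tau)$, and the conclusions of Theorem 5(iii)–(iv) hold with $R=\tau$.*

*(ii) $\kappa^\star(\delta)\le C_2\sqrt{1-2\delta}$.*

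## IV. Examples

### A. Landscape of $\mathcal L$ for classical losses

**Proposition 9** (Classical Losses). *The four losses in Table I satisfy Assumption 1. For the Welsch loss, $2\kappa^\star(\delta)/\tau$ is the infimum over $z\in(1,\sqrt3]$ of the distance between the two real roots $t$ of*

$$(z^2-1)(1-t^2)+z(3-z^2)\,t=\frac{\delta}{1-\delta}\,(z^2+1)\,e^{(t^2-z^2)/2}.\tag{4}$$

An approximate evaluation of (4) gives the following critical outlier fractions. They are illustrative and are not used in any proof.

| $\kappa/\tau$ | 0.5 | 0.7 | 0.9 |
|---|---|---|---|
| critical $\delta$ | 0.44 | 0.36 | 0.20 |

The worst data set need not be symmetric. At $\kappa=0.9\tau$, the symmetric test $s=0$ alone would suggest a critical fraction of about $0.22$.

### B. Convergence behavior of gradient descent

With outliers, convergence from every initialization is impossible, because of the second stationary point constructed after Theorem 5. However, the ball in Theorem 5(iv) has radius larger than $\kappa$, so it contains every inlier. More than half of the samples are therefore valid starting points, and no knowledge of $\boldsymbol\mu^\star$ is needed. If gradient descent is started from $J$ samples drawn independently and uniformly, at least one run satisfies (3) with probability at least $1-\delta^J$. Each step costs $O(np)$ operations, and the bound (3) does not depend on $n$, $p$ or the outliers.

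## V. Conclusion

We have identified the exact trade-off between worst-case noise and arbitrary outliers under which a redescending M-estimator of location is unique. Below the curve (2), the landscape is benign on a ball of optimal radius. Above it, two global minimizers can coexist. The curve is exact in every dimension when $g$ is convex, and on the line for every loss satisfying Assumption 1. Whether it is exact for the Cauchy and Geman-McClure losses when $p\ge2$ and $\delta>0$ is left open.

---

# Supplementary Materials

Throughout, $\boldsymbol y_i=\boldsymbol\mu-\boldsymbol x_i$ and $d_i=\|\boldsymbol y_i\|$. Differentiating (1) gives

$$\nabla\mathcal L=\frac1n\sum_i w(d_i^2)\boldsymbol y_i,\qquad\nabla^2\mathcal L=\frac1n\sum_i\left[w(d_i^2)\boldsymbol I+2w'(d_i^2)\boldsymbol y_i\boldsymbol y_i^\top\right].\tag{5}$$

Under Assumption 1 we have $w'\le0$. The eigenvalues of the $i$-th bracket then lie between $\psi'(d_i)$ and $w(0)=\psi'(0)$. Hence

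$$\lambda_{\min}(\nabla^2\mathcal L)\ge\frac1n\sum_i\psi'(d_i),\qquad\|\nabla^2\mathcal L\|\le\sup|\psi'|,\qquad\|\nabla\mathcal L\|\le\psi(\tau).\tag{6}$$

## Appendix A: Proof of Proposition 4

The following lemma is of a standard type in landscape analysis; compare [12], [15].

**Lemma 10.** *Let $\mathcal L$ be $C^2$, with $\|\nabla\mathcal L\|\le G$ and $\|\nabla^2\mathcal L\|\le M$ on $\mathcal B=\mathcal B(\boldsymbol\mu^\star,R)$. Let $\gamma>0$. Suppose that each point of $\mathcal B$ satisfies $\nabla^2\mathcal L\succeq\gamma\boldsymbol I$ or $\|\nabla\mathcal L\|\ge\gamma$, and that $\langle\nabla\mathcal L(\boldsymbol\mu),\boldsymbol\mu-\boldsymbol\mu^\star\rangle\ge\gamma R$ on $\partial\mathcal B$. Then $\mathcal B$ contains exactly one stationary point $\hat{\boldsymbol\mu}$. Moreover, (3) holds for all $\boldsymbol\mu_0\in\mathcal B$ and $0<\eta\le\min\{1/(2M),2R\gamma/G^2\}$.*

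*Proof.* The map $\Phi(\boldsymbol\mu)=\boldsymbol\mu-\eta\nabla\mathcal L(\boldsymbol\mu)$ has an invertible Jacobian on $\mathcal B$, so it is open on the interior. Therefore $\|\Phi-\boldsymbol\mu^\star\|^2$ attains its maximum over $\mathcal B$ on the boundary. There it is at most $R^2-2\eta\gamma R+\eta^2G^2\le R^2$. Thus the iterates stay in $\mathcal B$.

Each step decreases $\mathcal L$ by at least $\frac\eta2\|\nabla\mathcal L(\boldsymbol\mu_k)\|^2$, and $\mathcal L$ varies by at most $2RG$ on $\mathcal B$. Hence $\|\nabla\mathcal L(\boldsymbol\mu_j)\|\le\gamma/2$ for some $j\le k_0$.

On the segment from $\boldsymbol\mu_j$ to $\boldsymbol\mu_{j+1}$, the gradient norm is at most $(1+\eta M)\gamma/2<\gamma$. The average Hessian $\bar{\boldsymbol H}$ over this segment therefore satisfies $\gamma\boldsymbol I\preceq\bar{\boldsymbol H}\preceq M\boldsymbol I$. Since $\nabla\mathcal L(\boldsymbol\mu_{j+1})=(\boldsymbol I-\eta\bar{\boldsymbol H})\nabla\mathcal L(\boldsymbol\mu_j)$, induction gives

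$$\|\nabla\mathcal L(\boldsymbol\mu_k)\|\le\tfrac\gamma2(1-\eta\gamma)^{k-j}\qquad(k\ge j).$$

Summing the step lengths shows that the iterates converge to a stationary point at the rate (3).

At every stationary point in $\mathcal B$, the Jacobian of $\Phi$ has norm less than one, so that point attracts a neighborhood. The basins of attraction are thus relatively open and disjoint, and they cover the connected set $\mathcal B$. Hence there is only one. ∎

We now prove the proposition by extending the variance argument known for Gaussian kernels [7], [8]. Let $\boldsymbol\mu$ be stationary and put $\pi_i=w(d_i^2)/\sum_jw(d_j^2)$. Then $\boldsymbol\mu=\sum_i\pi_i\boldsymbol x_i$, so $d_i\le2\kappa$. A weighted mean minimizes the weighted squared distance, so

$$\sum_i\pi_id_i^2\le\sum_i\pi_i\|\boldsymbol x_i-\boldsymbol\mu^\star\|^2\le\kappa^2.$$

For a unit vector $\boldsymbol v$, (5) shows that $\boldsymbol v^\top\nabla^2\mathcal L(\boldsymbol\mu)\boldsymbol v$ is a positive multiple of

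$$1-\sum_{i:\,d_i>0}\pi_i\,g(d_i^2)\frac{\langle\boldsymbol y_i,\boldsymbol v\rangle^2}{d_i^2}\ \ge\ 1-\sum_i\pi_i(A+Bd_i^2)\ \ge\ 1-A-B\kappa^2>0.$$

Thus the continuous function $\max\{\lambda_{\min}(\nabla^2\mathcal L),\|\nabla\mathcal L\|\}$ is positive everywhere. If $\|\boldsymbol\mu-\boldsymbol\mu^\star\|=R>\kappa$, then $\langle\boldsymbol y_i,\boldsymbol\mu-\boldsymbol\mu^\star\rangle>0$ for all $i$, so the gradient points strictly outward. By compactness, Lemma 10 applies for every $R>\kappa$. The unique stationary point is the global minimizer, because a global minimizer exists. ∎

## Appendix B: Proof of Theorem 5

### A. Shape of the test functions

**Lemma 11.** *Suppose Assumption 1 holds.*

*(a) The map $s\mapsto f_s$ is continuous in the supremum norm, each $f_s$ vanishes at $\pm\infty$, and $m_s>0$.*

*(b) There are $l_s<t_s$ such that $f_s\le0$ on $(-\infty,l_s]$, $f_s$ is strictly increasing on $[l_s,t_s]$, and $t_s$ is a local maximizer with $f_s(t_s)\ge m_s$. We have $t_0=0$ and $t_1=\tau$. The points $t_s$ with $s\le1$ cover $[0,\tau]$, and those with $s>1$ cover $(\tau,\infty)$.*

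*(c) The interval $(a_s,b_s)$ is bounded and contains $t_s$. The endpoint $a_s$ is continuous in $s$ and tends to infinity with $s$. Also $a_0=-b_0$ and $\kappa^\star(\delta)>0$.*

*Proof.* (a) The function $\psi$ is Lipschitz and $f_{1+h}(t)=\int_0^1\psi(t-hx)\,dx$. This gives the first two claims. For $s\le1$ we have $f_s(-t)<0$ when $\tau<t<\bar\tau$. For $s=1+h$, evaluating at $t=0$ gives

$$m_{1+h}\ge(\rho(h)-\rho(0))/h>0.\tag{7}$$

(b) *Case $s\le1$.* Take $l_s=-\tau$. The claims are immediate for $s=1$, so let $s<1$. On $(-\tau,\tau)$,

$$f_s'=\psi'\cdot(s-(1-s)N).$$

The function $N$ is odd and strictly increasing. It is unbounded, because $\ln\psi'\to-\infty$ at $\tau$. Hence $f_s$ strictly increases on $[-\tau,t_s]$ and strictly decreases on $[t_s,\tau]$, where $t_s=N^{-1}(s/(1-s))$. These points cover $[0,\tau)$. Taking $s=0$ shows that $\psi'$ is strictly decreasing on $[0,\tau]$.

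Since $f_s(-|t|)\le f_s(|t|)$ and $f_s$ increases on $[-\tau,0]$, there is $z_s\in[\tau,\bar\tau)$ with

$$m_s=-f_s(-z_s)=-(1-s)\psi'(z_s)+s\psi(z_s).\tag{8}$$

Choose $z_s'\in(0,\tau]$ with $\psi(z_s')=\psi(z_s)$. Assumption 1(c) gives $f_s(t_s)\ge f_s(z_s')\ge m_s$.

*Case $s=1+h$.* Take $l_s=\max\{h/2,h-\bar\tau\}$. For $t\le l_s$, either $|t|\le|t-h|$ or $|t-h|\ge\bar\tau$, so $f_s(t)\le0$. Next, $hf_s'(t)=\psi(t)-\psi(t-h)$, which is positive on $(l_s,h)$.

For $t=h+\sigma$ with $\sigma\ge0$, this expression equals $\psi(\sigma+h)-\psi(\sigma)$. It is non-negative at $\sigma=0$ and positive when $\sigma+h\le\tau$. It is strictly decreasing on $[\max\{0,\tau-h\},\tau]$ and negative on $[\tau,\bar\tau)$. It therefore has exactly one zero $\sigma_h$ in $[0,\bar\tau)$, and $\sigma_h<\tau$.

Put $t_s=h+\sigma_h$. Then $f_s$ strictly increases on $[l_s,t_s]$, strictly decreases on $[t_s,h+\bar\tau)$, and vanishes afterwards. The identity $f_s(h-t)=-f_s(t)$ gives $f_s(t_s)=m_s$. Finally, given $t>\tau$, choose $\sigma\in[0,\tau)$ with $\psi(\sigma)=\psi(t)$. Then $h=t-\sigma$ gives $t_{1+h}=t$.

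(c) By (a) and (b), $l_s<a_s<t_s<b_s<\infty$. In particular $a_{1+h}>h/2$. For all small $\xi>0$,

$$\sup_{t\le a_s-\xi}f_s(t)<\theta m_s<f_s(a_s+\xi).$$

Both inequalities persist when the index of $f_s$ and $m_s$ is changed slightly, so $a_s$ is continuous. Since $f_0$ is even and $t_0=0$, we have $a_0=-b_0$.

The functions $f_s/m_s$ are uniformly equicontinuous. For $s\le2$, this holds because $\psi$ and $\psi'$ are uniformly continuous and $m_s$ is bounded below. For $s\ge2$, (7) gives $|f_s'|/m_s\le2\psi(\tau)/(\rho(1)-\rho(0))$. As $f_s(t_s)/m_s\ge1>\theta$, the lengths $b_s-a_s$ are bounded away from zero. ∎

### B. From intervals to balls

Fix a unit vector $\boldsymbol u$ and extend the test functions to $\mathbb R^p$ by

$$F_s(\boldsymbol y)=\begin{cases}(1-s)\psi'(\|\boldsymbol y\|)+s\,w(\|\boldsymbol y\|^2)\langle\boldsymbol y,\boldsymbol u\rangle,&s\le1,\\[2pt] \left(\rho(\|\boldsymbol y\|)-\rho(\|\boldsymbol y-h\boldsymbol u\|)\right)/h,&s=1+h.\end{cases}$$

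Then $F_s(t\boldsymbol u)=f_s(t)$. Also $F_s(\boldsymbol y)\ge f_s(-\|\boldsymbol y\|)\ge-m_s$ for every $\boldsymbol y$.

**Lemma 12.** *Suppose Assumption 1 holds and $g$ is convex on $[0,\bar\tau^2)$. Let $c\ge0$ and $T>0$. If $f_s(c-\kappa)>T$ and $f_s(c+\kappa)>T$, then $F_s>T$ on $\mathcal B(c\boldsymbol u,\kappa)$.*

*Proof.* Since $g$ is convex and $g\ge0=g(0)$, both $g(r)$ and $g(r)/r=-2(\ln w)'(r)$ are non-decreasing. Thus $w$ is log-concave on $[0,\infty)$, and $1/w$ is convex and non-decreasing on $[0,\bar\tau^2)$.

Let $\boldsymbol y$ lie in the ball and put $t=\langle\boldsymbol y,\boldsymbol u\rangle\in[c-\kappa,c+\kappa]$. Then

$$t^2\le\|\boldsymbol y\|^2\le r(t):=2ct+\kappa^2-c^2.$$

The function $r(t)$ is affine and equals $t^2$ at $t=c\pm\kappa$.

Suppose $s\le1$. Since $f_s(c+\kappa)>0$, we have $r(t)\le(c+\kappa)^2<\bar\tau^2$. By monotonicity of $g$ and $1/w$,

$$\frac{F_s(\boldsymbol y)-T}{w(\|\boldsymbol y\|^2)}\ \ge\ (1-s)\big(1-g(r(t))\big)+st-\frac{T}{w(r(t))}.$$

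The right side is concave in $t$ and positive at both endpoints. It is therefore positive throughout.

Suppose $s=1+h$. Since $f_s(c-\kappa)>0$, the affine function $e(t)=2ht-h^2$ is positive on $[c-\kappa,c+\kappa]$. Also $r(t)-e(t)\ge(t-h)^2\ge0$. Concavity of $\ell$ gives

$$hF_s(\boldsymbol y)=\ell(\|\boldsymbol y\|^2)-\ell(\|\boldsymbol y\|^2-e(t))\ \ge\ \frac12\int_0^{e(t)}w(r(t)-x)\,dx.$$

The function $w(r(t)-x)\mathbf 1\{|t-c|\le\kappa,\ 0\le x\le e(t)\}$ is log-concave in $(t,x)$. Prékopa's theorem [16] states that integrating a log-concave function over some of its variables gives a log-concave function of the others. So the right side is log-concave in $t$. At the endpoints it equals $hf_s(c\pm\kappa)>hT$, so it exceeds $hT$ throughout. ∎

### C. From test functions to the landscape

For $c\ge0$ define

$$\Delta(c,s)=(1-\delta)\min_{\boldsymbol y\in\mathcal B(c\boldsymbol u,\kappa)}F_s(\boldsymbol y)-\delta m_s.$$

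This quantity is continuous in $c$ and does not depend on $\boldsymbol u$. It depends on $p$ only through $\min\{p,2\}$, because $F_s$ is a function of $\|\boldsymbol y\|$ and $\langle\boldsymbol y,\boldsymbol u\rangle$.

Let $\boldsymbol\mu=\boldsymbol\mu^\star+c\boldsymbol u$. Each inlier has $\boldsymbol y_i\in\mathcal B(c\boldsymbol u,\kappa)$, and $F_s\ge-m_s$ everywhere. Hence $\frac1n\sum_iF_s(\boldsymbol y_i)\ge\Delta(c,s)$. With (5) and (6), this gives

$$(1-s)\lambda_{\min}(\nabla^2\mathcal L(\boldsymbol\mu))+s\langle\nabla\mathcal L(\boldsymbol\mu),\boldsymbol u\rangle\ge\Delta(c,s)\qquad(s\le1),\tag{9}$$

$$\mathcal L(\boldsymbol\mu)-\mathcal L(\boldsymbol\mu-h\boldsymbol u)\ge h\,\Delta(c,1+h)\qquad(h>0).\tag{10}$$

**Lemma 13.** *Let Assumptions 1 and 3 hold, and let $R>0$. Suppose that:*

- *$\Delta(0,0)>0$ and $\Delta(R,1)>0$;*
- *every $c\le R$ has some $s\le1$ with $\Delta(c,s)>0$;*
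- *every $c>R$ has some $s\ge1$ with $\Delta(c,s)>0$.*

*Then $\mathcal L$ has a unique global minimizer, which is the only stationary point in $\mathcal B(\boldsymbol\mu^\star,R)$. The conclusions of Theorem 5(iii)–(iv) hold for this $R$.*

*Proof.* The function $c\mapsto\sup_{s\le1}\Delta(c,s)$ is lower semicontinuous and positive on $[0,R]$, so it has a positive minimum. Choose $\gamma>0$ smaller than this minimum, than $\Delta(0,0)$, and than $\Delta(R,1)$.

The left side of (9) is a convex combination of two terms. At each point of the ball, one of them is therefore at least $\gamma$. The first is at least $\gamma$ at the center, and the second is at least $\gamma$ on the boundary. This proves (iii). Lemma 10 then gives (iv) and uniqueness of the stationary point in the ball.

A point outside the ball is not a global minimizer, by (9) with $s=1$ or by (10). Since a global minimizer exists, it is the stationary point just found. ∎

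### D. Completion of the proof

If $[c-\kappa,c+\kappa]\subset(a_s,b_s)$, then $\Delta(c,s)>0$. For $p=1$ this follows from the definition of $(a_s,b_s)$. For convex $g$ it follows from Lemma 12 with $T=\theta m_s$. In particular $\Delta(0,0)>0$, since $-a_0=b_0\ge\kappa^\star(\delta)>\kappa$.

Fix $\kappa'$ with $\kappa<\kappa'<\kappa^\star(\delta)$. By (2), the inclusion above holds whenever $c=a_s+\kappa'$. The map $s\mapsto a_s+\kappa'$ is continuous, is negative at $s=0$, and tends to infinity. Its value at $s=1$ lies in $(\kappa+\tau_-,\tau_+-\kappa)$. The intermediate value theorem gives the first and third of the following statements, and the second is immediate:

- if $0\le c\le\kappa+\tau_-$, then $\Delta(c,s)>0$ for some $s<1$;
- if $\kappa+\tau_-<c<\tau_+-\kappa$, then $\Delta(c,1)>0$;
- if $c\ge\tau_+-\kappa$, then $\Delta(c,s)>0$ for some $s>1$.

Thus Lemma 13 applies to every $R\in(\kappa+\tau_-,\tau_+-\kappa)$. This proves (iii) and (iv). Letting $R$ tend to the two ends of this interval proves (i) and (ii). ∎

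## Appendix C: Proof of Theorem 6 and Corollary 7

We place all samples on a line. Projection onto that line does not increase $\mathcal L$, so minimizers on the line are global minimizers in $\mathbb R^p$. We may therefore take $p=1$. The idea is to move the inliers so that the minimizer must cross a point that is never optimal.

For $A<B$, $z>0$ and $\lambda\in[0,1]$, define

$$\mathcal L_\lambda(\mu)=(1-\delta)\left[(1-\lambda)\rho(\mu+A)+\lambda\rho(\mu+B)\right]+\delta\rho(\mu-z).$$

**Lemma 14.** *Suppose Assumption 1 holds, and:*

*(a) $A\le0$, or $0<A\le\tau$ and $\psi(A)<\theta\psi(z)$;*

*(b) $B>\tau$, or $0<B\le\tau$ and $\psi(B)>\theta\psi(z)$;*

*(c) for some fixed $h>0$ and every $\lambda\in[0,1]$,*
$$\max\left\{|\mathcal L_\lambda'(0)|,\ -\mathcal L_\lambda''(0),\ \mathcal L_\lambda(0)-\mathcal L_\lambda(h)\right\}>0.$$

*Then for all large $n$ there is a data set, with $\lfloor\delta n\rfloor$ samples at $z$ and all others in $[-B,-A]$, for which $\mathcal L$ has at least two global minimizers.*

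*Proof.* Place $\lfloor\delta n\rfloor$ outliers at $z$ and all inliers at $-A$. Move the inliers continuously to $-B$, one at a time.

At each moment, the three quantities in (c), computed for $\mathcal L$, differ from those of some $\mathcal L_\lambda$ by $O(1/n)$, uniformly along the path. By compactness, the maximum in (c) has a positive lower bound. So for large $n$, the origin is never a global minimizer along the path.

When all inliers are at one point $x$, Theorem 5 applies with $p=1$, $\kappa=0$ and $\mu^\star=x$. The global minimizer $\hat\mu$ is then unique and satisfies $|\hat\mu-x|\le\tau_-<\tau$. It is the only stationary point in $[x-\tau,x+\tau]$, so $\mathcal L'(\mu)$ has the sign of $\mu-\hat\mu$ on that interval.

At the start of the path, $\hat\mu\ge0$. Indeed, if $A\le0$, then all samples are non-negative. Otherwise (a) gives $\mathcal L'(0)<0$ for large $n$.

At the end of the path, $\hat\mu<0$. Indeed, if $B>\tau$, then $\hat\mu\le-B+\tau_-<0$. Otherwise (b) gives $\mathcal L'(0)>0$.

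Suppose the global minimizer were unique along the whole path. It would stay in a compact set and have a closed graph, so it would move continuously. It would then pass through the origin, a contradiction. ∎

Since $\kappa>\kappa^\star(\delta)$, there is $s$ with $b_s-a_s<2\kappa$. In each case below we choose $A,B,z$ satisfying Lemma 14 with $B-A<2\kappa$. The resulting data set satisfies Assumption 3 with $\mu^\star=-(A+B)/2$, and it can be translated to any other ground truth.

*Case $s<1$.* Take $z=z_s$ from (8), $B=b_s$, and $A$ slightly smaller than $a_s$. Then $f_s(A)<\theta m_s=f_s(B)$.

Let $\zeta\in(0,\tau)$ solve $\psi(\zeta)=\theta\psi(z)$. Then $\zeta<z_s'$, so Assumption 1(c) gives

$$\psi'(\zeta)>\psi'(z_s')\ge-\psi'(z)\ge-\theta\psi'(z).$$

By (8), $f_s(\zeta)>\theta m_s$. Since $f_s$ is unimodal on $[-\tau,\tau]$, it follows that $A<a_s<\zeta<B$. This proves (a) and (b).

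For (c), we have

$$(1-s)\mathcal L_\lambda''(0)+s\mathcal L_\lambda'(0)=(1-\delta)(1-\lambda)\left(f_s(A)-\theta m_s\right).$$

If $\lambda<1$, this is negative, so $\mathcal L_\lambda'(0)\ne0$ or $\mathcal L_\lambda''(0)<0$. If $\lambda=1$ and $\mathcal L_1'(0)=0$, then $\psi(B)=\psi(\zeta)>0$ with $B>\zeta$. This forces $\tau<B<\bar\tau$, and so $\mathcal L_1''(0)=(1-\delta)\psi'(B)+\delta\psi'(z)<0$.

*Case $s=1$.* Take $z=\tau$, $A$ slightly smaller than $\tau_-$, and $B$ slightly larger than $\tau_+$. Both $\psi(A)$ and $\psi(B)$ are less than $\theta\psi(\tau)$. Hence (a) and (b) hold, and $\mathcal L_\lambda'(0)<0$ for every $\lambda$.

*Case $s=1+h$.* Take $z=t_s=h+\sigma_h$, so that $\psi(z)=\psi(\sigma_h)$. Take $A+h$ slightly smaller than $a_s$ and $B+h$ slightly larger than $b_s$. Then $A<\sigma_h<B$, and both $f_s(A+h)$ and $f_s(B+h)$ are less than $\theta m_s$. Since $f_s(h-z)=-m_s$,

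$$\frac{\mathcal L_\lambda(h)-\mathcal L_\lambda(0)}{h(1-\delta)}=(1-\lambda)f_s(A+h)+\lambda f_s(B+h)-\theta m_s<0.$$

This proves (c). If $B\le\tau$, then $\psi(B)>\psi(\sigma_h)\ge\theta\psi(z)$, which proves (b).

It remains to prove (a) when $A>0$. For $0<x<\tau$ and $v\ge0$,

$$\psi'(x+v)\psi(x)\le\psi(x+v)\psi'(x).$$

If $x+v\le\tau$, this holds because $\psi$ increases and $\psi'$ decreases on $[0,\tau]$. Otherwise it holds because $\psi'(x+v)\le0$. Thus $\psi(x+v)/\psi(x)$ is non-increasing in $x\in(0,\tau)$. Averaging over $v\in[0,h]$ gives

$$\frac{\theta m_s}{\psi(A)}>\frac{f_s(A+h)}{\psi(A)}\ge\frac{f_s(\sigma_h+h)}{\psi(\sigma_h)}=\frac{m_s}{\psi(z)}.$$

Hence $\psi(A)<\theta\psi(z)$. This proves Theorem 6. Corollary 7 follows from Theorems 5 and 6. ∎

## Appendix D: Proof of Theorem 8

(i) It suffices to bound $\Delta$ for $p=2$, since its value for $p=1$ is no smaller. For the Cauchy and Geman-McClure losses, $F_0$ and $F_1$ are rational functions of negative degree whose denominators are powers of $\phi+\|\boldsymbol y\|^2$. For the Welsch loss they are polynomials times a Gaussian. In each case they have bounded Hessians.

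We claim that $\|\nabla^2F_s\|\le Cm_s$ for all $s$, with $C$ depending only on $\ell$. For $s\le1$ we have $F_s=(1-s)F_0+sF_1$. For $1<s\le2$, the function $F_s$ is an average of translates of $F_1$. On both ranges $m_s$ is bounded below. For $s=1+h\ge2$, we have $\|\nabla^2F_s\|\le2\sup|\psi'|/h$, while (7) gives $m_s\ge(\rho(1)-\rho(0))/h$. This proves the claim.

The gradient of $F_s$ vanishes at $t_s\boldsymbol u$, because $f_s'(t_s)=0$ and $F_s$ is symmetric about the axis $\mathbb R\boldsymbol u$. Taylor's theorem and Lemma 11(b) give

$$F_s\ge m_s(1-C\kappa^2/2)\quad\text{on }\mathcal B(t_s\boldsymbol u,\kappa).$$

Take $C_1=C^{-1/2}$. Then $C\kappa^2/2<1-2\delta\le1-\theta$, so $\Delta(t_s,s)>0$ for every $s$. By the covering property in Lemma 11(b), Lemma 13 applies with $R=\tau$.

(ii) The choices $s=0$ and $s=1$ in (2) give $\kappa^\star(\delta)\le\min\{\tau,(\tau_+-\tau_-)/2\}$. By (11) below, $\psi''(\tau)<0$. Hence $\tau_+-\tau_-=O(\sqrt{1-\theta})$ as $\theta\to1$. Since $1-\theta\le2(1-2\delta)$, the bound follows. ∎

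## Appendix E: Proof of Proposition 9

### A. Verification of Assumption 1

Rescaling $\ell$ or its argument preserves Assumption 1. It also preserves $\kappa^\star/\tau$, because the test functions are only rescaled and reindexed. After rescaling, the four losses have

$$w(r)=(1+qr)_+^{-1/(2q)},\qquad q=\tfrac12,\ \tfrac14,\ 0,\ -\tfrac14,$$

in the order of Table I, where $q=0$ means $w(r)=e^{-r/2}$. For $q\ge0$ this is a reparametrization of the family in [17]. On $|t|<\bar\tau$, direct differentiation gives

$$\psi'(t)=w(t^2)\,\frac{1-(1-q)t^2}{1+qt^2},\qquad\psi''(t)=-\psi(t)\,Q(t),\qquad Q(t)=\frac{3-(1-q)t^2}{(1+qt^2)^2}.\tag{11}$$

Smoothness, concavity and condition (a) follow, with $\tau^2=1/(1-q)$. Moreover,

$$N(t)=\frac{2(1-q)t}{1-(1-q)t^2}+\frac{(1+2q)t}{1+qt^2}.$$

Both terms are strictly increasing on $(-\tau,\tau)$, because $q\tau^2\le1$. This proves (b).

For (c), first let $q\ge0$. On $[0,\infty)$, the function $Q$ decreases until it reaches zero and is negative afterwards, and $Q(\tau)>0$. For $0<v<\psi(\tau)$, let $t<\tau<t'$ be the two solutions of $\psi=v$, and put $E(v)=\psi'(t)^2-\psi'(t')^2$. Then

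$$E'(v)=2\left(\psi''(t)-\psi''(t')\right)=2v\left(Q(t')-Q(t)\right)\le0.$$

Since $E(v)\to0$ as $v\uparrow\psi(\tau)$, we get $E\ge0$, which is (c).

For the Tukey loss, rescale so that $\psi(t)=t(1-t^2)^2$ on $[0,1]$. Then $\tau=1/\sqrt5$ and $\psi'''(x)=60(x^2-\tau^2)$. When $x\pm y\in(0,1)$,

$$\psi(x+y)-\psi(x-y)=2y\left[\psi'(x)+\tfrac16y^2\psi'''(x)+y^4\right],$$
$$\psi'(x+y)+\psi'(x-y)=2\left[\psi'(x)+\tfrac12y^2\psi'''(x)+5y^4\right].$$

The first identity gives $\psi(\tau+y)>\psi(\tau-y)$ for $0<y<\tau$. So any pair $t=x-y$, $t'=x+y$ as in (c) has midpoint $x>\tau$. For such a pair the first bracket vanishes, and therefore

$$\psi'(t)+\psi'(t')=\tfrac23y^2\psi'''(x)+8y^4>0.$$

### B. The Welsch threshold

Here $\psi(t)=te^{-t^2/2}$ and $\tau=1$. For $s=1+h$, the function $f_s(x+h/2)$ is a positive multiple of $\varphi(x)=e^{-x^2/2}\sinh(hx/2)$. Its maximizer satisfies $x_*=\frac h2\coth(hx_*/2)\ge1/x_*$, so $x_*\ge1$. For $y>-1$,

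$$(\ln\varphi)''(x_*+y)=-1-\frac{h^2/4}{\sinh^2(h(x_*+y)/2)}\ \ge\ -1-\frac1{(1+y)^2}=(\ln\psi)''(1+y).$$

Both first derivatives vanish at $y=0$. Integrating twice gives $\varphi(x_*+y)/\varphi(x_*)\ge\psi(1+y)/\psi(1)$. Hence $b_s-a_s\ge b_1-a_1$ for all $s>1$.

Since $\psi<\theta m_1$ just to the right of $b_1$, Lemma 11 gives $\limsup_{s\uparrow1}(b_s-a_s)\le b_1-a_1$. So the infimum in (2) may be restricted to $s<1$.

For $s<1$, put $\beta=s/(1-s)$. Then

$$f_s(t)=(1-s)(1-t^2+\beta t)e^{-t^2/2}.$$

Stationarity at its minimizer $-z$, where $z\ge1$, gives $\beta=z(3-z^2)/(z^2-1)$. This is a decreasing bijection from $(1,\sqrt3]$ onto $[0,\infty)$. Substituting into (8) gives

$$m_s=(1-s)\,\frac{z^2+1}{z^2-1}\,e^{-z^2/2}.$$

The equation $f_s(t)=\theta m_s$ is now (4). Its left side is concave in $t$ and its right side is strictly convex, so its only roots are $a_s$ and $b_s$. ∎
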